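# Asymptotically optimal sequential designs for Sobol indices of stochastic models, and the cost of limiting repetitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budget of runs of a stochastic model can be spent on exploring new inputs or on repeating old ones. Mazo gave a two-stage procedure that finds the best balance within one family of pick-freeze designs and estimators. Here the optimum is taken over all sequential designs and all estimators. The $p\ge2$ inputs are independent with known continuous laws, and the output has a finite moment of some order above four. The model need not be smooth. For smooth functions of the Sobol variances, the local asymptotic minimax mean squared error is found in closed form. It is also found, for every $m\ge2$, when each point receives a single batch of at most $m$ runs. A two-stage procedure attains these values, and its estimators are asymptotically normal without a bias term. When the indices are distinct, Mazo's bound on the ranking error is asymptotically divided by at least $(p^2-1)/2$. Near a single nondegenerate tie, the procedure is locally minimax for the ranking error itself.

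**Key words.** Sobol indices, stochastic model, repetitions, sequential design, minimax risk.

**AMS subject classifications.** 62G20, 62L05, 65C05

## 1. Introduction

Sobol indices [15] measure the share of the variance of an output that is due to each input. If the model is stochastic, the variance to be shared can be that of the output or that of its conditional mean. This gives the indices of the first and of the second kind [13]. To estimate them from $T$ runs, one must decide where to run the model and how many times at each point.

Mazo [13] considers pick-freeze designs in which every point is run $m$ times. He bounds a ranking error by a multiple of the summed variances of his estimators. His main result, Theorem 3.7 there, is that a two-stage procedure asymptotically attains the minimum of this bound over $m$. The form of the design and of the estimators is fixed throughout. His estimator of the second kind also has a bias of order $1/m$.

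Other allocation rules are likewise tied to given estimators. Kouye and Mazo [11] are led to about $T^{1/3}$ repetitions for regularized nested estimators. Sun, Apley and Staum [16] estimate the variance of a conditional mean without bias, and their best number of repetitions is bounded. Zhang and Chen [17] compare nested, jackknife and pick-freeze estimators under a common budget. Efficiency bounds are known for prescribed pick-freeze or independent samples [5, 7, 9, 10]. For independent samples they are attained under smoothness or rate conditions. For deterministic models, Demange-Chryst and Boucharif [6] combine importance sampling with control variates and exhibit oracle estimators with zero variance. To our knowledge, the smallest error achievable for a stochastic model without smoothness, and its dependence on the number of repetitions allowed, have not been determined.

We show that the local asymptotic minimax mean squared error is $V_m/T$, where

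$$V_m=\left(\mathrm E\sqrt{\mathrm E(|\psi|^2\mid X)+\frac{2|\kappa|^2\sigma^4(X)}{m-1}}\right)^2 .$$

Here $\psi$ is an influence function, $\sigma^2$ is the variance of the noise, and $\kappa$ is the derivative of the target with respect to the second moment of the conditional mean. The case $m=\infty$ covers all sequential procedures. A finite $m\ge2$ covers those that give each point one batch of at most $m$ runs. We assume independent inputs with known continuous laws, a moment of order above four, and a target that is a smooth function of the Sobol variances. A two-stage procedure attains $V_m$ without knowing the model.

For the first kind, the optimum needs no repetitions at all. For the vector of indices of the second kind, no bounded number of repetitions reaches it, provided the noise is nondegenerate and two indices are positive. It is reached by running almost all points once and a few points many times.

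Several ingredients are borrowed. Sampling in proportion to a standard deviation is Neyman's allocation [14], studied for noisy integration in [4]. Armstrong [1] proved, for treatment effects, that sequential designs cannot beat such an allocation. Expanding a quadratic functional around a pilot estimate and estimating the remainder by a U-statistic is classical [3, 12, 5]. So is the use of random signs in lower bounds for such functionals [3]. We also use the van Trees inequality [8].

Section 2 defines the indices and the procedures. Section 3 gives the lower bound, the two-stage procedure and its performance. Section 4 treats asymptotic normality and the ranking of close inputs. Section 5 evaluates the constants in an example, and Section 6 is a discussion. The proofs are in Appendix A and the moment calculations in Appendix B.

## 2. Sensitivity indices and sequential procedures

### 2.1. The stochastic model

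The output is $Y=f(X,Z)$, where $X=(X_1,\dots,X_p)$ and $p\ge2$. The noise $Z$ is drawn afresh at each run and can be neither observed nor controlled. The inputs are independent with known continuous distribution functions. Applying these functions leaves the indices unchanged, so we take $X$ uniform on $[0,1)^p$.

We identify the model with the Markov kernel $P=(P_x)$, where $P_x$ is the law of $f(x,Z)$. We assume that

$$\mathrm E|Y|^q<\infty\quad\text{for some }q>4. \tag{2.1}$$

This is weaker than the envelope with eight moments required in [13]. Put

$$g(x)=\mathrm E(Y\mid x),\qquad s(x)=\mathrm E(Y^2\mid x),\qquad \sigma^2=s-g^2,\qquad \mu=\mathrm EY,$$

where conditioning on $x$ means conditioning on $X=x$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_a$ for the $L^a$ norm.

### 2.2. The quantities to be estimated

For $u\subset[p]=\{1,\dots,p\}$ and an integrable function $r$, let $r_u(x)=\mathrm E(r(X)\mid X_u=x_u)$. Put $D_u=\|g_u\|_2^2$, and write $j$ for $\{j\}$. Thus $D_\emptyset=\mu^2$ and $D_{[p]}=\mathrm Eg(X)^2$. The indices of the first and second kind are

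$$S_j'=\frac{D_j-D_\emptyset}{\mathrm EY^2-D_\emptyset},\qquad S_j''=\frac{D_j-D_\emptyset}{D_{[p]}-D_\emptyset}. \tag{2.2}$$

Both kinds rank the inputs in the same order as the *discriminators* $D_1,\dots,D_p$.

Let $\beta=\beta(P)$ be the vector with coordinates $\beta_*=\mathrm EY^2$ and $\beta_u=D_u$, $u\subset[p]$. The target is $\theta=\Phi(\beta)\in\mathbb R^k$, where $\Phi$ is a known measurable map such that

$$\Phi\text{ is }C^2\text{ near }\beta(P),\qquad |\Phi(\beta')|\le C(1+|\beta'|)\ \text{ for all }\beta'. \tag{2.3}$$

The discriminators satisfy (2.3). So do the indices (2.2) and the total indices of the second kind, provided their denominators are positive at $P$. It suffices to clip the ratios to $[-1,2]$ and to set them to zero where they are undefined.

### 2.3. Procedures

A *procedure* makes at most $T$ runs and returns an estimate $\hat\theta$. Each input may depend on all earlier outputs and on auxiliary randomness. Given the past, a run at $x$ has law $P_x$. Let $\mathcal B_\infty$ be the class of all procedures. For an integer $m\ge2$, we define two subclasses, whose constraints must hold almost surely.

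- A procedure in $\mathcal A_m$ runs no point more than $m$ times.
- A procedure in $\mathcal B_m$ works by *batches*. At each step it uses the past to choose a new point and a number of runs between $1$ and $m$, and then makes all of these runs.

Thus $\mathcal B_m\subset\mathcal A_m\subset\mathcal B_\infty$. The design of [13] with $m$ repetitions belongs to $\mathcal B_m$.

## 3. Choosing among all designs

### 3.1. The risk and its lower bound

A constant estimator has no error at a model where it happens to be right. Procedures must therefore be compared over a neighborhood. For $0<\varepsilon<1$, let $\mathcal N_\varepsilon$ be the set of models $Q$ such that $Q_x\ll P_x$ and $|dQ_x/dP_x-1|\le\varepsilon$ for all $x$. The risk of a procedure is

$$\mathcal R_{T,\varepsilon}=\sup_{Q\in\mathcal N_\varepsilon}T\,\mathrm E_Q|\hat\theta-\theta(Q)|^2 .$$

Let $\Gamma=\Phi'(\beta)$, with columns $\gamma_*$ and $\gamma_u$. Define

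$$\kappa=\gamma_{[p]},\qquad A(x)=2\sum_u\gamma_ug_u(x),\qquad \psi(x,y)=\gamma_*\,(y^2-s(x))+A(x)(y-g(x)).$$

For $m\in\{2,3,\dots,\infty\}$, with $1/\infty=0$, put

$$\Omega_m(x)=\mathrm E(\psi\psi^\top\mid x)+\frac{2\sigma^4(x)}{m-1}\kappa\kappa^\top,\qquad w_m=\sqrt{\operatorname{tr}\Omega_m},\qquad V_m=(\mathrm Ew_m(X))^2. \tag{3.1}$$

Finally, let $\kappa^\perp(x)$ be the component of $\kappa$ orthogonal to $A(x)$.

**Theorem 3.1.** *Assume (2.1) and (2.3), and fix $\varepsilon\in(0,1)$.*

*(i) For every $m\in\{2,3,\dots,\infty\}$,*

$$\liminf_{T\to\infty}\ \inf_{\mathcal B_m}\mathcal R_{T,\varepsilon}\ge V_m .$$

*(ii) If $\gamma_*=0$ and $2\le m<\infty$, then*

$$\liminf_{T\to\infty}\ \inf_{\mathcal A_m}\mathcal R_{T,\varepsilon}\ge V_\infty+\frac{\big(\mathrm E[|\kappa^\perp(X)|\sigma^2(X)]\big)^2}{m-1}.$$

For the discriminators and the indices of the first kind, $\kappa=0$ and $V_m$ does not depend on $m$. For the vector $S''$ of indices of the second kind,

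$$\gamma_*=0,\qquad \kappa=-\frac{S''}{\operatorname{Var}g(X)},\qquad A_j=\frac{2\{g_j-\mu-S_j''(g-\mu)\}}{\operatorname{Var}g(X)}. \tag{3.2}$$

Suppose that $\sigma>0$ almost everywhere and that two indices, say $S_1''$ and $S_2''$, are positive. Then the excess in (ii) is positive. Indeed, $\kappa^\perp(x)=0$ forces $(g_1(x)-\mu)/S_1''=(g_2(x)-\mu)/S_2''$. This cannot hold almost everywhere, since the two sides are independent and nonconstant. Hence no procedure with a bounded number of repetitions attains $V_\infty$, even if it decides after each run whether to repeat it.

### 3.2. A two-stage procedure

Fix $m$. If $m<\infty$, let $\bar m=m$ and let $\mathcal U$ be the set of all $u\ne[p]$. If $m=\infty$, let $\bar m=1$ and let $\mathcal U$ be the set of all subsets of $[p]$.

Suppose that step functions $\hat g$ and $\hat s$ approximating $g$ and $s$ are available. The residual of a run $(x,Y)$ is $e=Y-\hat g(x)$. For $b\ge2$, put

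$$U(e_1,\dots,e_b)=\frac1{b(b-1)}\sum_{l\ne l'}e_le_{l'} .$$

We use two statistics, both indexed like $\beta$.

- A *batch* at $x$ consists of $\bar m$ runs at $x$. It yields the vector $H$ with coordinates
$$H_*=\frac1{\bar m}\sum_lY_l^2-\hat s(x),\qquad H_u=\frac{2\hat g_u(x)}{\bar m}\sum_le_l+\mathbf 1\{u\notin\mathcal U\}\,U(e_1,\dots,e_{\bar m}).$$
- A *group* of type $u$ and size $b$ consists of $b$ runs that share a uniform draw of $X_u$. The other coordinates are drawn uniformly and independently for each run. It yields the vector $G_u$ whose coordinate $u$ is $U(e_1,\dots,e_b)$ and whose other coordinates vanish.

Almost surely, a group repeats a point only if $u=[p]$.

Let $\beta^0$ have coordinates $\int\hat s$ and $\|\hat g_u\|_2^2$. These are finite sums and cost no runs. With $r=g-\hat g$, we have $D_u=\|\hat g_u\|_2^2+2\int\hat g_ur+\|r_u\|_2^2$. Therefore, for a batch at a uniform point and for any $\hat g$ and $\hat s$,

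$$\beta=\beta^0+\mathrm EH+\sum_{u\in\mathcal U}\mathrm EG_u . \tag{3.3}$$

Put $L=\log T$ and $n_0=\lceil\sqrt T\rceil$. Divide the cube into $\lfloor L^{1/p}\rfloor^p$ equal cubes, called cells.

---

**Algorithm 3.1.** Estimate $\theta$ in two stages.

**Stage 1.**

(a) In each cell, make $n_0$ runs at independent uniform points. On that cell, let $\hat g$ and $\hat s$ be the averages of $Y$ and $Y^2$, clipped to $[-L,L]$.

(b) In each cell, run $n_0$ batches at independent uniform points. On that cell, let $\hat M$ be the average of $HH^\top$. For each $u\in\mathcal U$, run $n_0$ groups of size 4. Compute $\tilde\beta$ by replacing the expectations in (3.3) by averages. Let $\hat\rho$ be the sum over $u\in\mathcal U$ of the averages of $e_1e_2e_3e_4$.

(c) Put $\hat\Gamma=\Phi'(\tilde\beta)$, or $0$ if the derivative does not exist, and $\hat z=(\operatorname{tr}\hat\Gamma\hat M\hat\Gamma^\top)^{1/2}$. Define a probability density $\lambda$ and an integer $b$ by

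$$\lambda\propto\min(\hat z,L)+1/L,\qquad b=\max\big\{2,\ \lfloor\max(\hat\rho,1/L)^{-1/2}\rfloor\big\}.$$

**Stage 2.** For each $u\in\mathcal U$, run $n'=\lfloor T/(2|\mathcal U|b^{3/2})\rfloor$ groups of size $b$. Spend the remaining budget on as many batches as possible, say $n$, at independent points $X^{(i)}$ with density $\lambda$. Return $\hat\theta=\Phi(\hat\beta)$, where

$$\hat\beta=\beta^0+\frac1n\sum_{i=1}^n\frac{H^{(i)}}{\lambda(X^{(i)})}+\sum_{u\in\mathcal U}\frac1{n'}\sum_{i=1}^{n'}G_u^{(i)}. \tag{3.4}$$

---

Stage 1 costs $O(\sqrt T\log T)$ runs, so the algorithm is well defined for large $T$. It belongs to $\mathcal B_m$ and uses neither $P$ nor $q$. By (3.3), $\hat\beta$ is unbiased.

Without smoothness, $\hat g$ may approach $g$ arbitrarily slowly, and the terms $\|r_u\|_2^2$ cannot be neglected. The groups estimate them. The statistic $\hat\rho$ measures the quality of $\hat g$, which allows both the cost and the variance of the groups to be made negligible.

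### 3.3. Performance of the procedure

The next theorem is the main result.

**Theorem 3.2.** *Assume (2.1) and (2.3), and let $m\in\{2,3,\dots,\infty\}$. Algorithm 3.1 satisfies*

$$\lim_{T\to\infty}T\,\mathrm E_P|\hat\theta-\theta|^2=V_m,\qquad \lim_{\varepsilon\to0}\limsup_{T\to\infty}\mathcal R_{T,\varepsilon}=V_m .$$

*Hence $V_m$ is the local asymptotic minimax risk in $\mathcal B_m$. Moreover, in probability under $P$, the size $b$ of the groups tends to infinity and their share of the budget tends to zero.*

If $\Phi$ does not depend on $\beta_{[p]}$, take $m=\infty$ and delete that coordinate and the groups of type $[p]$. The proof is unchanged. The optimum $V_\infty$ is then attained without running any point twice.

We now compare with [13]. Suppose that the discriminators are distinct, with ranks $R_j$ and smallest gap $\Delta$. The miss-ranking error of a random permutation $\hat R$ is

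$$\mathrm{MRE}=\mathrm E\sum_{j=1}^p|\hat R_j-R_j| .$$

For Algorithm 3.1, $\hat R$ ranks $\hat\beta_1,\dots,\hat\beta_p$, with ties broken arbitrarily.

Let $X'$ be a uniform point that shares its $j$th coordinate with $X$ and is otherwise independent of it. By [13, Lemma C.3(i)], $T$ times the summed variances of Mazo's estimators of the discriminators equals

$$B(m)=(p+1)\sum_{j=1}^p\Big\{m\operatorname{Var}[g(X)g(X')]+2\mathrm E[\sigma^2(X)g(X')^2]+\frac1m\mathrm E[\sigma^2(X)\sigma^2(X')]\Big\}. \tag{3.5}$$

His Proposition 3.1 bounds the MRE by $v(m)/T$, where $v(m)=4(p-1)B(m)/\Delta^2$. His Theorem 3.7 attains the minimum of this bound over the admissible $m$.

**Corollary 3.3.** *Assume (2.1), and let the target be $(D_1,\dots,D_p)$. Then*

$$V_\infty=4\Big(\mathrm E\Big[\sigma(X)\sqrt{\textstyle\sum_jg_j(X)^2}\Big]\Big)^2\le\frac2{p+1}\inf_{m\ge1}B(m).$$

*If $\Delta>0$, Algorithm 3.1 satisfies*

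$$\limsup_{T\to\infty}T\cdot\mathrm{MRE}\le\frac{4V_\infty}{\Delta^2}\le\frac2{p^2-1}\inf_{m\ge1}v(m).$$

## 4. Asymptotic normality and the ranking of close inputs

**Theorem 4.1.** *Assume (2.1) and (2.3), and let $m\in\{2,3,\dots,\infty\}$. Let $\varepsilon_T\to0$ and $Q_T\in\mathcal N_{\varepsilon_T}$. Under $Q_T$, Algorithm 3.1 satisfies*

$$\sqrt T\,(\hat\theta-\theta(Q_T))\xrightarrow{d}N(0,\Sigma_m),\qquad \Sigma_m=\mathrm E[w_m(X)]\ \mathrm E\Big[\frac{\Omega_m(X)}{w_m(X)}\Big],$$

*with the convention $0/0=0$.*

In contrast with [13, Theorem 4.1], the estimators of the second kind are centered at the true indices for every $m\ge2$.

Corollary 3.3 only bounds the MRE. When two discriminators are at a distance of order $T^{-1/2}$, the MRE itself can be minimized. Let $\Phi(\beta)=D_i-D_j$, where $i<j$ is the closest pair of discriminators (the first such pair if there are several). For $\delta>0$, let $\mathcal M_{T,\varepsilon}$ be the supremum of the MRE over the $Q\in\mathcal N_\varepsilon$ whose discriminators are all at least $\delta/\sqrt T$ apart.

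**Theorem 4.2.** *Assume (2.1). Suppose that $D_1=D_2$ is the only tie at $P$, and that $V=4(\mathrm E[\sigma|g_1-g_2|])^2>0$. Let $N$ be standard normal. For every $\varepsilon\in(0,1)$ and every sequence of procedures that return a ranking,*

$$\liminf_{T\to\infty}\mathcal M_{T,\varepsilon}\ge2\Pr(N>\delta/\sqrt V).$$

*Algorithm 3.1, with the above $\Phi$, satisfies*

$$\lim_{\varepsilon\to0}\limsup_{T\to\infty}\mathcal M_{T,\varepsilon}=2\Pr(N>\delta/\sqrt V).$$

The algorithm is told neither $\delta$ nor which pair is tied.

## 5. Numerical values for a linear model

Consider the test case $Y=X_1+1.2X_2+\sigma Z$ of [13], where $X_1,X_2,Z$ are independent and standard normal. The values below come from the formulas, not from simulations. For the discriminators,

$$B(m)=3\big(14.9808\,m+9.76\,\sigma^2+2\sigma^4/m\big),\qquad V_\infty=4\sigma^2\Big(\mathrm E\sqrt{X_1^2+1.44X_2^2}\Big)^2\approx7.634\,\sigma^2 .$$

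| Noise | Best integer $m$ in (3.5) | $\min_mB(m)$ | $V_\infty$ | Ratio |
|---|---|---|---|---|
| $\sigma=4$ | 6 | 994.1 | 122.1 | 8.1 |
| $\sigma=0.9$ | 1 | 72.6 | 6.18 | 11.7 |

The ratio tends to infinity as $\sigma\to0$.

For the indices of the second kind, (3.2) shows that $A_1=-A_2$ is centered normal with variance $5.76/2.44^3$. Hence $V_\infty\approx0.505\,\sigma^2$. Also $|\kappa|^2\approx0.0867$, and Jensen's inequality gives $V_m\ge V_\infty+2|\kappa|^2\sigma^4/(m-1)$. For $\sigma=4$, the right-hand side is about $8.08+44.4/(m-1)$. Restricting batches to two runs thus multiplies the optimal risk by more than six.

## 6. Discussion

Formula (3.1) gives the best local accuracy for each batch size, and Algorithm 3.1 attains it. Repetitions are needed only for the denominator of the indices of the second kind. A vanishing share of the budget suffices for them, provided it is concentrated on points that are run many times.

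The results have limits. First, they are asymptotic for fixed $P$ and $p$, and only runs of the model are counted as a cost. The coarse histogram of Stage 1 was chosen to keep the proof simple, and convergence may be slow. Second, the cost of a finite $m$ comes from rough models close to $P$. If $g$ is known to be smooth, nearby points may replace repetitions. Third, the exact risk in $\mathcal A_m$ is not determined when $m<\infty$ and $\kappa\ne0$. For the indices of the second kind, it lies between the bound of Theorem 3.1(ii) and $V_m$.

## Appendix A. Proofs

### Proof of Theorem 3.1

We treat three cases together.

- Case I: the class is $\mathcal B_m$ with $m<\infty$. Put $\alpha=(m-1)/2$ and $\tilde\kappa(x)=\kappa$.
- Case II: the class is $\mathcal A_m$ and $\gamma_*=0$. Put $\alpha=m-1$ and $\tilde\kappa(x)=\kappa^\perp(x)$.
- Case III: the class is $\mathcal B_\infty$. Put $\alpha=1$ and $\tilde\kappa(x)=0$.

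Let $w^2=\mathrm E(|\psi|^2\mid x)+|\tilde\kappa|^2\sigma^4/\alpha$. We prove the lower bound $(\mathrm Ew)^2$, which we may assume to be positive. It equals $V_m$ in Cases I and III. In Case II it is at least the bound in (ii), by Jensen's inequality for the Euclidean norm of $\mathbb R^2$.

*Step 1: directions of perturbation.* We construct bounded functions $h(x,y)\in\mathbb R^k$, $\phi(x,y)\in\mathbb R$ and $c(x)\in\mathbb R^k$ such that, for every $x$,

$$\mathrm E(h\mid x)=0,\quad \mathrm E(\phi\mid x)=0,\quad \mathrm E(\phi^2\mid x)\le1,\quad \mathrm E(|h|^2\mid x)+\alpha|c|^2\le1. \tag{A.1}$$

Let $y_K$ be $y$ clipped to $[-K,K]$. Put $e_K=y_K-\mathrm E(Y_K\mid x)$, $\sigma_K^2=\mathrm E(e_K^2\mid x)$ and

$$\psi_K=\gamma_*\big(y_K^2-\mathrm E(Y_K^2\mid x)\big)+Ae_K,\qquad \tilde w_K^2=\mathrm E(|\psi_K|^2\mid x)+|\tilde\kappa|^2\sigma_K^4/\alpha .$$

On the set where $|A|\le K$, $\sigma_K\ge1/K$ and $\tilde w_K\ge1/K$, take

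$$h=\psi_K/\tilde w_K,\qquad \phi=e_K/\sigma_K,\qquad c=\tilde\kappa\sigma_K^2/(\alpha\tilde w_K).$$

Elsewhere take all three to be zero. In Case III, replace $\phi$ by zero. Then (A.1) holds. In Case II, $h$ is parallel to $A$, so that $c\cdot h=0$.

Put $\bar h=\mathrm E(Yh\mid x)$, $\bar\phi=\mathrm E(Y\phi\mid x)$ and

$$d=\int\big\{\mathrm E(\psi\cdot h\mid x)+\kappa\cdot c\,\bar\phi^2\big\}\,dx .$$

We have $\kappa\cdot c=\tilde\kappa\cdot c$ and $\bar\phi^2\le\sigma^2$. By (A.1) and the Cauchy–Schwarz inequality, the integrand is at most $w$ in absolute value. Almost everywhere on $\{w>0\}$ we have $\sigma>0$, and the integrand tends to $w$ as $K\to\infty$. Hence $d\to\mathrm Ew$. Fix a large $K$, so that $d>0$.

*Step 2: rough alternatives.* Let $\eta>0$ be small and let $t\in\mathbb R^k$ satisfy $|t|\le\eta/(1+\sup|c|)$. Put $\chi_t(x)=(\eta+t\cdot c(x))^{1/2}$. Divide the cube into $J^p$ equal cubes, and let $\xi(x)$ be an independent uniform sign on each of them. Define

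$$\frac{dQ^{t,\xi}_x}{dP_x}(y)=1+t\cdot h(x,y)+\xi(x)\chi_t(x)\phi(x,y).$$

For small $\eta$, all these models belong to $\mathcal N_\varepsilon$. Their conditional mean is $g+t\cdot\bar h+\xi\chi_t\bar\phi$.

Let $r\in L^2$ and $u\ne[p]$. Independence of the signs, and the Cauchy–Schwarz inequality on the section of each small cube, give $\mathrm E_\xi\|(\xi r)_u\|_2^2\le\|r\|_2^2/J$. With $u=\emptyset$, this shows in particular that $\int\xi r\to0$ in probability. Since $\xi^2=1$ and $\mathrm EY^4<\infty$, it follows that $\beta(Q^{t,\xi})\to\beta(t)$ in probability as $J\to\infty$, where

$$\beta_*(t)=\mathrm EY^2+t\cdot\mathrm E(Y^2h),\qquad \beta_u(t)=\|(g+t\cdot\bar h)_u\|_2^2+\mathbf 1\{u=[p]\}\int(\eta+t\cdot c)\bar\phi^2 .$$

Put $\theta(t)=\Phi(\beta(t))$. By bounded convergence, $\mathrm E_\xi|\theta(Q^{t,\xi})-\theta(t)|^2\to0$. The chain rule and the identity $\int g_u\bar h_u=\int g_u\bar h$ give

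$$\operatorname{div}\theta(t)=d+O(\eta). \tag{A.2}$$

Now fix $T$ and a procedure. The law of its data under $Q^{t,\xi}$ has a density with respect to their law under $P$, namely the product over the runs of the densities above. For any given data and all large $J$, distinct visited points lie in distinct small cubes. The average of this product over $\xi$ is then equal to

$$\Lambda_t=\prod_{x\text{ visited}}F_{\tau(x)},\qquad F_l=\frac12\sum_{\pm}\prod_{i=1}^l\big(1+t\cdot h(x,y_i)\pm\chi_t(x)\phi(x,y_i)\big),$$

where $y_1,\dots,y_{\tau(x)}$ are the outputs at $x$, and $F_0=1$. This is the density of the experiment in which the $l$th output at $x$ has conditional density $F_l/F_{l-1}$ with respect to $P_x$. Write $\mathrm E_t$ for its expectation.

The supremum over $\mathcal N_\varepsilon$ is at least the average over $\xi$. Letting $J\to\infty$, Minkowski's inequality and Fatou's lemma give

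$$\mathcal R_{T,\varepsilon}\ge T\,\mathrm E_t|\hat\theta-\theta(t)|^2 . \tag{A.3}$$

*Step 3: information.* The odd powers of $\chi_t$ cancel in $F_l$. Thus $F_l$ is a polynomial in $(t,\eta)$ with bounded coefficients. For $l\le m<\infty$, uniformly in the data and in $t$,

$$\frac{F_l}{F_{l-1}}=1+O(\eta),\qquad \nabla_t\log\frac{F_l}{F_{l-1}}=h(x,y_l)+c(x)\phi(x,y_l)\sum_{i<l}\phi(x,y_i)+O(\eta).$$

In Case III this holds uniformly in $l$, because the ratio is $1+t\cdot h$.

Number the runs by $\nu$. Let $x_\nu$ be the input of run $\nu$ and $\phi_\nu$ its value of $\phi$. Let $W_\nu$ be the sum of $\phi$ over the earlier runs at $x_\nu$; it is bounded. The increments of the score are martingale differences. Hence $I(t)=\mathrm E_t|\nabla_t\log\Lambda_t|^2$ satisfies

$$I(t)\le\mathrm E_t\sum_\nu\Big\{\mathrm E(|h|^2\mid x_\nu)+2W_\nu\,c(x_\nu)\cdot\mathrm E(h\phi\mid x_\nu)+|c(x_\nu)|^2W_\nu^2\Big\}+O(\eta T),$$

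where the inner expectations are under $P$. We claim that the last two terms in the braces contribute at most $\alpha\,\mathrm E_t\sum_\nu|c(x_\nu)|^2+O(\eta T)$.

In Case III, $c=0$ and there is nothing to prove.

In Case I, condition on the past at the start of a batch. This fixes its point and its size $j\le m$. At its $l$th run, $W_\nu$ has mean $O(\eta)$ and second moment at most $l-1+O(\eta)$. The claim follows from $\sum_{l\le j}(l-1)\le\alpha j$.

In Case II, the middle term vanishes. Let $l(\nu)$ be the rank of run $\nu$ among the runs at $x_\nu$. For $2\le l\le m$,

$$\sum_{l(\nu)=l}|c(x_\nu)|^2W_\nu^2\le\sum_{l(\nu)<l}|c(x_\nu)|^2(2W_\nu\phi_\nu+\phi_\nu^2).$$

Indeed, at each visited point $x$ the right-hand side telescopes to $|c(x)|^2$ times the square of the sum of $\phi$ over the first $\min(\tau(x),l-1)$ runs. Its expectation is at most $\mathrm E_t\sum_\nu|c(x_\nu)|^2+O(\eta T)$. Summing over the $m-1$ values of $l$ proves the claim.

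By (A.1), we conclude that $I(t)\le T(1+O(\eta))$, uniformly in $t$, $T$ and the procedure.

*Step 4: the van Trees argument.* We may assume that the risk is finite. Let $\pi$ be a smooth density supported in the ball of admissible $t$, with finite Fisher information $I_\pi$. Integration by parts gives

$$\int\operatorname{div}\theta(t)\,\pi(t)\,dt=\int\mathrm E_t\big[(\hat\theta-\theta(t))\cdot\nabla_t\log(\pi\Lambda_t)\big]\pi(t)\,dt .$$

The score of $\Lambda_t$ has mean zero. The Cauchy–Schwarz inequality, (A.2) and (A.3) therefore yield

$$\mathcal R_{T,\varepsilon}\ge\frac{(d+O(\eta))^2}{1+O(\eta)+I_\pi/T}.$$

Let $T\to\infty$, then $\eta\to0$, then $K\to\infty$. ∎

### Proof of Theorem 3.2

Let $\varepsilon_T\to0$ and $Q_T\in\mathcal N_{\varepsilon_T}$. Write $g_T,s_T,\beta_T,\theta_T,\Gamma_T$ for the quantities attached to $Q_T$. We show that

$$T\,\mathrm E_{Q_T}|\hat\theta-\theta_T|^2\to V_m . \tag{A.4}$$

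The choice $Q_T=P$ gives the first limit of the theorem. If the second limit exceeded $V_m$, a diagonal choice of models would contradict (A.4).

The bound on the densities implies that $\|g_T-g\|_4\to0$, $\|s_T-s\|_2\to0$, $\beta_T\to\beta$ and $\Gamma_T\to\Gamma$. It also implies that $\mathrm E_{Q_T}|Y|^q$ is bounded. Below, $T$ is large and $C$ denotes constants that do not depend on $T$.

Put $a=\min(q/4,2)\in(1,2]$. For the mean $\bar\zeta$ of $n$ independent copies of a centered variable $\zeta$, the inequalities of von Bahr–Esseen [2] and Marcinkiewicz–Zygmund give

$$\mathrm E|\bar\zeta|^a\le Cn^{1-a}\mathrm E|\zeta|^a,\qquad \mathrm E|\bar\zeta|^{2a}\le Cn^{-a}\mathrm E|\zeta|^{2a}. \tag{A.5}$$

*Step 1: bounds valid for every outcome of Stage 1.* Let $\mathbb E$ denote expectation under $Q_T$ given Stage 1. By construction,

$$|\hat g|,|\hat s|\le L,\qquad \lambda\ge1/(2L^2),\qquad n,n'\ge TL^{-C}.$$

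Also $|H|\le C(L^2+\sum_lY_l^2)$ and $|G_u|\le b^{-1}\sum_le_l^2$. The summands in (3.4) therefore have moments of order $2a$ at most $L^C$. By (3.3) and (A.5),

$$\mathbb E|\hat\beta-\beta_T|^{2a}\le L^CT^{-a}. \tag{A.6}$$

By (2.3), the remainder $\hat\theta-\theta_T-\Gamma_T(\hat\beta-\beta_T)$ has norm at most $C\min(|\hat\beta-\beta_T|,|\hat\beta-\beta_T|^2)\le C|\hat\beta-\beta_T|^a$. Hence

$$T\,\mathbb E|\hat\theta-\theta_T-\Gamma_T(\hat\beta-\beta_T)|^2\le L^CT^{1-a}\to0,\qquad T\,\mathbb E|\hat\theta-\theta_T|^2\le L^C. \tag{A.7}$$

*Step 2: the good event.* Counting each cell separately, Stage 1 computes $O(L)$ scalar averages of $n_0$ terms. Call its outcome *good* if each average is within $L^{-5}$ of its expectation. In part (b), expectations are taken given part (a).

Each cell has volume at least $1/L$, so the averaged terms have moments of order $a$ at most $L^C$. By (A.5) and Markov's inequality, the outcome fails to be good with probability at most $L^CT^{-(a-1)/2}$. By (A.7), such outcomes contribute $o(1)$ to (A.4).

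It remains to consider an arbitrary sequence of good outcomes. Since the sequence is arbitrary, the limits below are uniform over good outcomes.

Let $\Pi$ be the operator that averages a function over each cell. It is a contraction of $L^1$, $L^2$ and $L^4$. It converges strongly to the identity in these spaces, because the cells shrink and continuous functions are dense. Both $|\Pi g_T|$ and $|\Pi s_T|$ are at most $C\sqrt L$, so no clipping occurs in part (a). Therefore

$$\|\hat g-g\|_4\to0,\qquad \|\hat s-s\|_2\to0. \tag{A.8}$$

*Step 3: the groups are negligible.* Let $r=g_T-\hat g$ and $\rho=\sum_{u\in\mathcal U}\|r_u\|_4^4$. By (A.8), $\rho\to0$. Given $X_u$, the residuals of a group are independent with mean $r_u$. Thus $\hat\rho$ has expectation $\rho$ given part (a), and $|\hat\rho-\rho|\le1/L$. It follows that $b\to\infty$ and

$$\rho\le2\max(\hat\rho,1/L)\le2/b^2 .$$

The residuals have bounded fourth moments, so Lemma B.1(ii) gives $\mathbb E|G_u-\mathbb EG_u|^2\le C/b^2$. The last term of (3.4) therefore has variance at most

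$$\frac{C}{n'b^2}\le\frac{C}{T\sqrt b}=o(1/T).$$

The groups of Stage 2 use at most $T/(2\sqrt b)$ runs. This proves the last assertion of the theorem, and shows that $T/n\to\bar m$.

*Step 4: the batches.* Let $H^0$ be the statistic $H$ computed with $g,s$ in place of $\hat g,\hat s$. Consider a batch at a uniform point. By (A.8) and Hölder's inequality, $\mathrm E_P|H-H^0|^2\to0$. The density of a batch under $Q_T$ with respect to $P$ is $1+O(\varepsilon_T)$. Define the step functions

$$M=\Pi\,\mathbb E(HH^\top\mid x),\qquad \Xi=\Gamma_TM\Gamma_T^\top,\qquad z=\sqrt{\operatorname{tr}\Xi}.$$

By Lemma B.1(iii),

$$\mathbb EH\to0,\qquad \bar m\,\Xi\to\Omega_m\ \text{ in }L^1,\qquad \sqrt{\bar m}\,z\to w_m\ \text{ in }L^2. \tag{A.9}$$

We have $|M|\le L\,\mathbb E|H|^2\le CL$ and $|\hat M-M|\le CL^{-5}$. By (3.3) and (2.3), $|\hat\Gamma-\Gamma_T|\le CL^{-5}$. Hence $|\hat z^2-z^2|\le CL^{-4}$, and so $|\hat z-z|\le1/L$ and $\hat z\le L$. Thus $\lambda=z'/\int z'$, where $z'=\hat z+1/L$ satisfies $z\le z'\le z+2/L$.

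Since $\lambda$ is constant on cells, the second moment matrix of $\Gamma_TH^{(i)}/\lambda(X^{(i)})$ is

$$\int\frac{\Xi}{\lambda}=\int z'\ \int\frac{\Xi}{z'} .$$

The first factor tends to $\mathrm Ew_m/\sqrt{\bar m}$. The matrix $\Xi/z'$ is nonnegative with trace at most $z$. By (A.9), it is uniformly integrable and converges in measure to $\Omega_m/(\sqrt{\bar m}\,w_m)$. The trace bound ensures this also on $\{w_m=0\}$, where the limit is zero. The second moment matrix therefore tends to $\Sigma_m/\bar m$. Since $\mathbb EH\to0$ and $T/n\to\bar m$,

$$T\operatorname{Cov}\Big(\frac1n\sum_{i=1}^n\frac{\Gamma_TH^{(i)}}{\lambda(X^{(i)})}\ \Big|\ \text{Stage 1}\Big)\to\Sigma_m . \tag{A.10}$$

Finally, $\operatorname{tr}\Sigma_m=V_m$ and $\mathbb E\hat\beta=\beta_T$. Thus (A.4) follows from (A.7), Step 3 and (A.10). ∎

### Proof of Corollary 3.3

Here $\gamma_*=\kappa=0$ and $A_j=2g_j$, which gives the formula for $V_\infty$. Given $X_j$, the points $X$ and $X'$ are independent. Hence $\mathrm E[\sigma^2(X)g(X')^2]\ge\mathrm E[\sigma^2g_j^2]$. Keeping only the middle term of (3.5) and using Jensen's inequality, we get

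$$B(m)\ge2(p+1)\sum_j\mathrm E[\sigma^2g_j^2]\ge\frac{p+1}2V_\infty .$$

Let $D_{(1)}<\dots<D_{(p)}$ be the sorted discriminators. The rearrangement inequality gives $\sum_j(D_{(\hat R_j)}-\hat\beta_j)^2\le\sum_j(D_j-\hat\beta_j)^2$. Moreover, $|D_{(\hat R_j)}-D_j|\ge\Delta|\hat R_j-R_j|$, and the ranks are integers. By the triangle inequality,

$$\Delta^2\sum_j|\hat R_j-R_j|\le\sum_j(D_{(\hat R_j)}-D_j)^2\le4\sum_j(\hat\beta_j-D_j)^2 .$$

Take expectations and apply Theorem 3.2. ∎

### Proof of Theorem 4.1

We keep the notation of the proof of Theorem 3.2 and condition on a sequence of good outcomes. By (A.7) and Step 3, $\sqrt T(\hat\theta-\theta_T)$ equals $\sqrt T$ times the centered average in (A.10), up to a term that tends to zero in probability.

By Step 1, the moments of order $2a>2$ of its $n$ normalized summands add up to at most $L^CT^{1-a}$. Lyapunov's theorem and (A.10) give the conditional limit $N(0,\Sigma_m)$. The sequence of good outcomes is arbitrary and the good event has probability tending to one, so the limit holds unconditionally. ∎

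### Proof of Theorem 4.2

Near $\beta(P)$ we have $\Phi=D_1-D_2$. Thus (2.3) holds, and $V_m=V$ for all $m$.

*Upper bound.* As before, it suffices to consider admissible $Q_T\in\mathcal N_{\varepsilon_T}$ with $\varepsilon_T\to0$. By (A.6), with probability tending to one, $\hat\theta=\hat\beta_1-\hat\beta_2$ and all other pairs are correctly ordered. The ranking loss is then $2$ if inputs 1 and 2 are misordered, and $0$ otherwise. Misordering implies $\operatorname{sign}(\theta_T)\sqrt T(\hat\theta-\theta_T)\le-\delta$. By Theorem 4.1, the probability of this last event tends to $\Pr(N>\delta/\sqrt V)$.

*Lower bound.* Take $h$ and $d$ from Case III of the proof of Theorem 3.1. Let $\vartheta>\delta/d$ and $t=\vartheta/\sqrt T$. Let $Q^\pm$ have density $1\pm th$ with respect to $P$. Then $\theta(Q^\pm)=\pm td+O(t^2)$, so both models are admissible for large $T$.

We may assume that exactly $T$ runs are made. Attach to each run a sign $\omega$ that the procedure ignores. Give $(Y,\omega)$ the density $1\pm th'$ with respect to the product of $P_x$ and the uniform law on signs, where

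$$h'=h+\omega\sqrt{1-\mathrm E(h^2\mid x)} .$$

The law of the outputs is unchanged. Under the reference measure, the successive values $h'_\nu$ are bounded martingale differences with conditional variance one. The martingale central limit theorem gives $N_T=T^{-1/2}\sum_\nu h_\nu'\to N$ in law. Also $T^{-1}\sum_\nu h_\nu'^2\to1$ in probability. The two likelihoods are therefore

$$\Lambda_\pm=\exp\big(\pm\vartheta N_T-\vartheta^2/2+o_P(1)\big).$$

The two probabilities of misordering add up to at least $\mathrm E\min(\Lambda_+,\Lambda_-)$. The lower limit of this quantity is at least

$$\mathrm Ee^{-\vartheta|N|-\vartheta^2/2}=2\Pr(N>\vartheta).$$

A wrong permutation has loss at least $2$, so the larger of the two MREs is at least the sum of the two probabilities. Let $\vartheta\downarrow\delta/d$, and then $K\to\infty$, so that $d\to\sqrt V$. ∎

## Appendix B. Moment calculations

**Lemma B.1.**

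*(i) Let $e_1,\dots,e_b$ be independent and identically distributed with mean $r$ and variance $\varsigma^2$. Then $U=U(e_1,\dots,e_b)$ satisfies*

$$\mathrm EU=r^2,\qquad \operatorname{Var}U=\frac{4r^2\varsigma^2}b+\frac{2\varsigma^4}{b(b-1)} .$$

*If $r=0$, then $U$ is uncorrelated with every square integrable function of a single $e_l$.*

*(ii) For a group of type $u$ and size $b$, with $r=g-\hat g$,*

$$\mathrm E|G_u-\mathrm EG_u|^2\le3\|r_u\|_4^4+\frac{6\,\mathrm E(Y-\hat g(X))^4}{b^2}.$$

*(iii) Under $P$, the batch statistic $H^0$ computed with $g$ and $s$ satisfies $\mathrm E(H^0\mid x)=0$ and $\bar m\,\Gamma\,\mathrm E(H^0H^{0\top}\mid x)\,\Gamma^\top=\Omega_m(x)$.*

*Proof.* (i) Write $e_l=r+\tilde e_l$. Then

$$U=r^2+\frac{2r}b\sum_l\tilde e_l+\frac2{b(b-1)}\sum_{l<l'}\tilde e_l\tilde e_{l'} .$$

The products $\tilde e_l\tilde e_{l'}$ are centered with variance $\varsigma^4$. They are uncorrelated with each other and with functions of a single variable.

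(ii) Apply (i) given $X_u$. The conditional mean is $r_u$, and the conditional variance $\varsigma_u^2$ satisfies $\mathrm E\varsigma_u^4\le\mathrm E(Y-\hat g(X))^4$. The total variance is at most

$$\mathrm E\Big[r_u^4+\frac{4r_u^2\varsigma_u^2}b+\frac{4\varsigma_u^4}{b^2}\Big].$$

Conclude with $4r_u^2\varsigma_u^2/b\le2r_u^4+2\varsigma_u^4/b^2$.

(iii) Given $x$, the residuals $e_l=Y_l-g(x)$ are centered, and hence so is $H^0$. Moreover,

$$\Gamma H^0=\frac1{\bar m}\sum_l\psi(x,Y_l)+\mathbf 1\{m<\infty\}\,\kappa\,U(e_1,\dots,e_{\bar m}).$$

Apply (i) with $r=0$. ∎
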